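# Integrating external summary information of unknown precision: a three-study criterion for efficiency improvement

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhai and Han (2024) proved that their doubly penalized constrained maximum likelihood estimator is as efficient as an oracle, provided that every external study supplies a consistent covariance matrix. We determine when efficiency improvement is possible without this requirement. The internal regression model is correctly specified, the external estimates are independent and asymptotically normal, and the number of studies and the population differences are fixed. A study may report a covariance matrix, standard errors, or point estimates alone. We construct an estimator whose limiting covariance never exceeds that of the oracle based on the fully reported studies, whatever the missing covariances are. Every contrast of the target is strictly improved if each is linked, through a nonzero partial covariance, to one study with standard errors or to three studies without them. This condition is necessary among all estimators, in terms of local asymptotic maximum risk, when the external estimates are normal and the unreported covariances are unrestricted. Under a small-leverage condition, a second estimator keeps the improvement for all covariances and is exponentially close to the full oracle when working covariances are correct. An example shows that this exponential order is optimal.

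**Keywords and phrases:** Admissibility, data integration, Loewner order, oracle efficiency, shrinkage, summary information.

## 1. Introduction

Published regression results can sharpen the analysis of an internal study that has individual-level data. Constrained likelihood methods do this when the populations agree (e.g., Chatterjee et al. 2016; Zhang et al. 2020). Zhai and Han (2024) allowed both population heterogeneity and sampling error in the external estimates. Their Theorem 4 and Corollary 1 show that the doubly penalized constrained maximum likelihood (dPCML) estimator is asymptotically normal, is at least as efficient as the internal maximum likelihood estimator (MLE), and matches an oracle that knows which external coefficients are compatible with the internal population. Hu et al. (2022) obtained the corresponding semiparametric efficiency bound.

These results require a consistent estimate of each external covariance matrix, which publications rarely give. Zhai and Han (2024) suggested a diagonal or identity matrix as a substitute and supported it by simulation, but left the comparison with the MLE open. The matrix can also be reconstructed from internal or reference data (Kundu et al. 2019; Zhang et al. 2020), at the price of further agreement between populations. When standard errors are given, the unknown correlations can be handled by worst-case bounds (Julier and Uhlmann 1997; Cocci and Plagborg-Møller 2021). A sample size alone gives no such bound, and then every linear use of the external estimate has unbounded worst-case variance.

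Nonlinear shrinkage in the manner of James and Stein (1961) is an alternative (Green and Strawderman 1991; George 1991). The closest recent method is that of Wang and Lin (2026), which has a version that needs no external covariance matrix. Their guarantee allows arbitrary biases, including those of order $n^{-1/2}$, which ours does not. However, it concerns one quadratic loss chosen in advance, and the shrinkage constants of their basic estimator vanish for a scalar target. The comparison of Zhai and Han (2024) is between covariance matrices, so it covers every contrast at once.

Shrinkage is known to improve scalar estimates or matrix risks in more structured problems. Brown and Cohen (1974) improved a normal sample mean by using a second sample of three or more observations with one common unknown variance. Brown (1990) and Spiess (2017) improved a single regression parameter by averaging a Stein gain over a random design. Abu-Shanab et al. (2012) and Matsuda and Strawderman (2022) obtained matrix-risk domination for a normal mean matrix. Our problem differs in that the studies fit different models and each has its own unrestricted covariance matrix.

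In this article we remove the covariance requirement and obtain three results.

1. We give an estimator that has the dPCML limit distribution when all covariance matrices are reported and is asymptotically never worse than the MLE otherwise (Theorems 1 and 2).
2. We give a counting condition under which this estimator strictly improves, for every contrast and all missing covariances, on the oracle that uses the fully reported studies. When the condition fails, no estimator does so in a normal submodel with unrestricted covariances (Theorems 2 and 3).
3. When all studies have small leverage, we show that the guarantee costs an exponentially small part of the oracle gain at a correct working covariance, and that a cost of this order is unavoidable in general (Theorem 4).

## 2. Method

### 2.1. Notation and setup

The internal study observes a random sample $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, from the model $f(Y|X,Z;\beta)$ with true value $\beta_0\in\mathbb R^q$, score $s$ and information $S_0$. The target is $\tau=L\beta$ for a given $r\times q$ matrix $L$ of rank $r$, and $\tau_0=L\beta_0$. The symbols $\succeq$ and $\succ$ denote the Loewner order, and $\|\cdot\|$ is the Euclidean or operator norm.

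External study $k=1,\dots,K$ uses an estimating function $h_k(Y,X;\eta_k)$, where $\eta_k=(\alpha_k^T,\theta_k^T)^T$. It reports an estimate $\tilde\theta_k^E$ with limit $\theta_k^{E*}$. Put
$$g_k(X,Z;\beta,\eta_k)=\int h_k(Y,X;\eta_k)f(Y|X,Z;\beta)\,dY,$$
and stack these functions into $g$. Let $\eta^{I*}$ solve $\mathbb E\,g(X,Z;\beta_0,\eta)=0$. Write $G_\beta$ and $G_\eta$ for the expected derivatives of $g$ at $(\beta_0,\eta^{I*})$, and $\Omega$ for its covariance there. A reported coefficient is *compatible* if its component of $\gamma^*=\theta^{I*}-\theta^{E*}$ is zero. The compatible set is unknown.

Let $\Sigma_k$ be the asymptotic covariance of $\sqrt n(\tilde\theta_k^E-\theta_k^{E*})$. Let $\Sigma_{k0}$ be its compatible block, of dimension $d_{k0}$. The studies with $d_{k0}>0$ fall into three sets:

- $\mathcal F$, those that report a full covariance matrix;
- $\mathcal S$, those that report standard errors only;
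- $\mathcal P$, those that report point estimates only, with or without a sample size.

Let $\hat\eta$, with subvector $\hat\theta$, solve $\sum_i g(X_i,Z_i;\hat\beta_{MLE},\eta)=0$. Under the assumptions of Section 2.3,
$$\sqrt n\begin{pmatrix}\hat\beta_{MLE}-\beta_0\\ \hat\eta-\eta^{I*}\end{pmatrix}=\frac1{\sqrt n}\sum_{i=1}^n\begin{pmatrix}S_0^{-1}s_i\\-G_\eta^{-1}(G_\beta S_0^{-1}s_i+g_i)\end{pmatrix}+o_p(1).\tag{1}$$
Let $U^0$ be the Gaussian limit of $\sqrt n(L\hat\beta_{MLE}-\tau_0)$. Jointly with it, let $\xi_k^0$ and $\epsilon_k$ be the limits of the compatible parts of $\sqrt n(\hat\theta_k-\theta_k^{I*})$ and $\sqrt n(\theta_k^{E*}-\tilde\theta_k^E)$. The compatible part of $\sqrt n(\hat\theta_k-\tilde\theta_k^E)$ then has limit $D_k^0=\xi_k^0+\epsilon_k$.

We regress out the fully reported studies. For $k\in\mathcal S\cup\mathcal P$ set
$$U=U^0-\mathbb E(U^0|D^0_{\mathcal F}),\qquad \xi_k=\xi_k^0-\mathbb E(\xi_k^0|D^0_{\mathcal F}),\qquad D_k=\xi_k+\epsilon_k.\tag{2}$$
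Stack these vectors over $k\in\mathcal S\cup\mathcal P$ and define
$$V_{\mathcal F}=\operatorname{Var}(U),\quad C=(C_k)=\operatorname{Cov}(U,\xi),\quad W=(W_{jk})=\operatorname{Var}(\xi),\quad \Sigma_0=\operatorname{diag}(\Sigma_{k0}).$$
The $\epsilon_k$ in (2) are independent of each other and of $(U,\xi)$, so $\operatorname{Var}(D)=W+\Sigma_0$. The matrices $V_{\mathcal F}$, $C$ and $W$ do not involve $\Sigma_0$ and can be estimated consistently. Also $V_{\mathcal F}\preceq LS_0^{-1}L^T$, with equality if $\mathcal F$ is empty.

We call a contrast $v^T\tau$ *linked* to study $k$ if $C_k^Tv\ne0$.

### 2.2. The proposed estimators

Select the coefficients with $|\hat\theta_{kj}-\tilde\theta_{kj}^E|\le n^{-1/3}$, and treat them as the compatible ones. Apply the two linear adjustments in (2), with estimated coefficients, to $L\hat\beta_{MLE}$ and to the selected differences $\hat\theta_k-\tilde\theta^E_k$. Call the results $\hat\tau_{\mathcal F}$ and $n^{-1/2}\hat D$. Our estimators are
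$$\hat\tau_j=\hat\tau_{\mathcal F}-n^{-1/2}\hat\phi_j(\hat D),\qquad j=1,2,\tag{3}$$
where $\hat\phi_j$ is the function $\phi_j$ below with all matrices estimated.

**The decorrelated shrinkage estimator.** The blocks $D_k$ are dependent because they share the internal sample. We make them independent by adding noise, a device used for another purpose by Li and Fithian (2021). Let $\lambda$ be the largest eigenvalue of $\operatorname{diag}(W_{kk})^{-1}W$. Put $\Delta_k=\lambda W_{kk}$ and $\Delta=\operatorname{diag}(\Delta_k)$, so that $\Delta\succeq W$. Define
$$H_k=\begin{cases}\{\Delta_k+d_{k0}\operatorname{dg}(\Sigma_{k0})\}^{-1},&k\in\mathcal S,\\ \Delta_k^{-1},&k\in\mathcal P,\end{cases}\qquad Q_k=C_kH_kC_k^T,\qquad Q=\sum_{k\in\mathcal S\cup\mathcal P}Q_k,$$
where $\operatorname{dg}$ keeps only the diagonal entries.

Let $m=|\mathcal P|$ and fix $\varepsilon>0$. Set $a=0$ if $m\le2$, and otherwise set
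$$a=\min\Big[m-2,\ 2\min_{j\ne k\in\mathcal P}\lambda_{\min}\{(Q_j+Q_k+\varepsilon I)^{-1}(Q-Q_j-Q_k)\}\Big].\tag{4}$$
With $R(z)=\sum_{k\in\mathcal P}z_k^TH_kz_k$, put
$$\psi(z)=\sum_{k\in\mathcal S}C_kH_kz_k+\min\Big\{1,\frac a{R(z)}\Big\}\sum_{k\in\mathcal P}C_kH_kz_k,\qquad \phi_1(d)=\mathbb E\,\psi(d+\zeta),\tag{5}$$
where $\zeta\sim N(0,\Delta-W)$. The second term of $\psi$ is zero when $R(z)=0$. The added noise is averaged out, so $\hat\tau_1$ is not randomized.

**The damped oracle estimator.** Suppose that the analyst has guesses for the $\Sigma_{k0}$, $k\in\mathcal S\cup\mathcal P$, which converge in probability to fixed matrices $\Psi_k\succ0$. Put
$$\Psi=\operatorname{diag}(\Psi_k),\qquad\Gamma=W+\Psi,\qquad Q_\Psi=C\Gamma^{-1}C^T.$$
If $\Psi=\Sigma_0$, the oracle correction is $C\Gamma^{-1}d$, and it lowers the covariance by $Q_\Psi$. In general it lowers the covariance by $C\Gamma^{-1}(W+2\Psi-\Sigma_0)\Gamma^{-1}C^T$, which is unbounded below in $\Sigma_0$ unless $C=0$.

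We therefore damp this correction when the studies look more variable than assumed. Suppose $Q_\Psi\succ0$, and let $M=(M_k)=Q_\Psi^{-1/2}C\Gamma^{-1}$. Define
$$J(d)=\sum_kM_kd_kd_k^TM_k^T+\sum_{j\ne k}M_jW_{jk}M_k^T,\qquad \phi_2(d)=\frac{C\Gamma^{-1}d}{\max[1,\frac23\lambda_{\max}\{J(d)\}]}.\tag{6}$$
The sandwich-type matrix $J(D)$ is unbiased for $\operatorname{Var}(MD)$ under every $\Sigma_0$.

### 2.3. Asymptotic properties

All limits are taken as $n\to\infty$, with $K$, the dimensions and $\gamma^*$ fixed. The proofs are in the Appendix.

**Assumption 1.**

(i) The internal model is differentiable in quadratic mean at $\beta_0$. The matrix $S_0$ is nonsingular and consistently estimated, and $\hat\beta_{MLE}$ satisfies the first row of (1).

(ii) The function $g$ is continuously differentiable near $(\beta_0,\eta^{I*})$. The suprema of $\|g\|^2$ and $\|\partial g/\partial(\beta,\eta)\|$ over that neighborhood are integrable.

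(iii) The matrix $G_\eta$ is nonsingular, $\hat\eta$ is consistent, and the influence function of each $\hat\theta_k$ in (1) has nonsingular covariance.

**Assumption 2.** The internal sample and the external reports are mutually independent, and $\sqrt n(\tilde\theta_k^E-\theta_k^{E*})\xrightarrow{d}N(0,\Sigma_k)$ with $\Sigma_k\succ0$. After multiplication by $n$, every reported variance or covariance is consistent for its entry of $\Sigma_k$.

Assumption 1 consists of the usual conditions for likelihood and estimating equations. It allows $\Omega$ to be singular, so several studies may fit the same model. Assumption 2 places no bound on $\Sigma_k$ for $k\in\mathcal P$.

**Theorem 1** (Limit distribution)**.** *Under Assumptions 1 and 2, the selected set equals the compatible set with probability tending to one, and*
$$\sqrt n(\hat\tau_{\mathcal F}-\tau_0)\xrightarrow{d}U,\qquad\sqrt n(\hat\tau_j-\tau_0)\xrightarrow{d}U-\phi_j(D),$$
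*where $Q_\Psi\succ0$ is assumed for $j=2$. These limits have mean zero. If all studies are fully reported, $L=I$ and $\Omega$ is nonsingular, then the limit for $\hat\tau_1$ is the normal limit for $\beta$ in Theorem 4 of Zhai and Han (2024).*

Write $V_j=\operatorname{Var}\{U-\phi_j(D)\}$. The next condition decides whether the incompletely reported studies can improve every contrast.

**Condition T.** For every $v\ne0$, the contrast $v^T\tau$ is linked to at least one study in $\mathcal S$ or to at least three studies in $\mathcal P$.

**Theorem 2** (Efficiency improvement)**.** *Under Assumptions 1 and 2, for all values of the external covariance matrices,*
$$V_1\preceq V_{\mathcal F}\preceq LS_0^{-1}L^T.$$
*Under Condition T, $V_1\prec V_{\mathcal F}$. More precisely, let $y(v)$ be the sum of the $(m-2)_+$ smallest values of $v^TQ_kv$, $k\in\mathcal P$. Then*
$$v^T(V_{\mathcal F}-V_1)v\ \ge\ (1-\vartheta)\sum_{k\in\mathcal S}v^TQ_kv+\vartheta\,y(v),\tag{7}$$
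*where $\vartheta=0$ if $a=0$, and $\vartheta=a\,\mathbb E\{1/R(D+\zeta)\}\in(0,1)$ otherwise.*

For the converse we use a local submodel. Let $\bar g$ be a vector of linear combinations of $g(X,Z;\beta_0,\eta^{I*})$ that has the same span and identity covariance. For $t=(t_1,t_2,t_3)$, specify the data as follows.

- The regression parameter is $\beta_0+S_0^{-1/2}t_1/\sqrt n$. The covariate law is tilted by a density proportional to $1+\tanh(t_2^T\bar g/\sqrt n)$. Write $\tau_{n,t}$ and $\theta^I_{n,t}$ for the resulting parameters.
- Each $\tilde\theta_k^E$ is normal with covariance $\Sigma_k/n$. The compatible components have their means from $\theta^I_{n,t}$. The other components have their means from $\theta^{E*}$, shifted by $t_3/\sqrt n$.
- Reported variances and covariances are exact. The collection $\Sigma=(\Sigma_k)_{k\in\mathcal P}$ ranges over all positive definite matrices, and the other $\Sigma_k$ are fixed.

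For any sequence $T=(T_n)$ of estimators of $v^T\tau$, define the local asymptotic maximum risk
$$\mathcal R_v(T,\Sigma)=\sup_t\,\sup_{b>0}\,\limsup_{n\to\infty}\mathbb E_{n,t,\Sigma}\min\{b,\ n(T_n-v^T\tau_{n,t})^2\}.$$
No regularity or asymptotic linearity is required of $T$.

**Theorem 3** (Necessity)**.** *Suppose that Assumption 1 holds, and that $v^T\tau$ is linked to no study in $\mathcal S$ and to at most two studies in $\mathcal P$. In the submodel above, if $\mathcal R_v(T,\Sigma)\le v^TV_{\mathcal F}v$ for all $\Sigma$, then equality holds for all $\Sigma$.*

**Corollary 1.** *Under Assumption 1, in the submodel above, there is an estimator $\hat\tau$ with $\mathcal R_v(v^T\hat\tau,\Sigma)<v^TV_{\mathcal F}v$ for all $v\ne0$ and all $\Sigma$ if and only if Condition T holds. In that case $\hat\tau_1$ is such an estimator.*

What counts is the number of independent studies. Three linked studies with one coefficient each are enough to improve a scalar target. Two studies of unknown precision are not enough, however many coefficients they report.

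We finally compare with the oracle that knows all covariance matrices. Let $\Lambda$ be the block matrix $(M_j\Gamma_{jk}M_k^T)$, and define the leverage $\delta$ by
$$\delta^2=\|\Lambda\|(1+\operatorname{tr}\Lambda).$$
It does not depend on the true $\Sigma_0$ except through the guesses. Section 4 gives designs with $\delta^2=O(1/K)$.

**Theorem 4** (Near-oracle efficiency)**.** *Suppose that Assumptions 1 and 2 hold and $Q_\Psi\succ0$.*

*(i) If $r\delta\le10^{-3}$, then for every $\Sigma_0$,*
$$V_{\mathcal F}-V_2\succeq\frac{Q_\Psi}{5[1+\operatorname{tr}\{M(W+\Sigma_0)M^T\}]}\succ0.$$

*(ii) If $\Sigma_0=\Psi$, the oracle covariance is $V_{\mathcal F}-Q_\Psi$, and*
$$0\preceq V_2-(V_{\mathcal F}-Q_\Psi)\preceq3^{r+1}e^{-1/(200\delta^2)}Q_\Psi.$$

*(iii) Let $Y\sim N(\tau,1)$. Let all $K$ studies belong to $\mathcal P$ and estimate $\tau$, and take $\Psi_k=K$. Then $V_{\mathcal F}=1$, $Q_\Psi=1/2$ and $1/K\le\delta^2\le2/K$. Every estimator with $\mathcal R_1(T,7\Psi)\le1$ satisfies*
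$$\mathcal R_1(T,\Psi)\ge\tfrac12+\tfrac18e^{-36/\delta^2}.$$

In the setting of (iii), the least possible cost of never losing to the MLE therefore lies between $e^{-c_1K}$ and $e^{-c_2K}$ for large $K$, with absolute constants $c_1,c_2>0$. The constant $10^{-3}$ is not optimized and requires very many studies. Theorem 2 has no such restriction.

## 3. Implementation

The estimators need only the internal MLE, the solution $\hat\eta$, and matrix operations.

**Step 1.** Compute $\hat\beta_{MLE}$ and $\hat\eta$. Estimate the covariance in (1) from $S_0$, $G_\beta$, $G_\eta$ and $\Omega$, using $\mathbb E(sg^T)=0$.

**Step 2.** Select the compatible coefficients. Any consistent selection rule may replace the threshold in Section 2.2.

**Step 3.** Regress out the fully reported studies to obtain $\hat\tau_{\mathcal F}$, $\hat D$, and estimates of $C$ and $W$.

**Step 4.** Evaluate (3), using (5) or (6). If a required inverse does not exist, return the MLE.

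The expectation in (5) is a finite-dimensional Gaussian integral. The constant $\varepsilon$ serves only to make (4) continuous. It may be set to zero when all the matrices $Q_j+Q_k$ are nonsingular.

## 4. Examples

**Generalized linear models.** Let the internal model have a canonical link, unit dispersion and regressor vector $\tilde X$. Suppose that study $k$ fits a canonical-link model to a subvector $E_k\tilde X$, where $E_k$ is a selection matrix. Suppose also that all studies are in $\mathcal P$ and that all their coefficients are reported and compatible.

The $k$th block of $G_\beta$ is $E_kS_0$. By (1), $C_k$ equals $LE_k^T$ times a nonsingular matrix. If $\tau$ is a subvector of $\beta$, Condition T therefore holds exactly when *each of its regressors appears in at least three external models*.

**Replicated estimates.** Let $Y\sim N(\tau,1)$, and let $K\ge3$ studies in $\mathcal P$ estimate $\tau$. Then $W=\mathbf 1\mathbf 1^T$, $\Delta_k=K$ and $Q_k=1/K$. With $\varepsilon=0$ we get $a=K-2$, and Theorem 2 gives strict improvement for arbitrary unequal variances.

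If all $\Sigma_k$ happen to equal $\sigma^2$, then $R(D+\zeta)\sim(1+\sigma^2/K)\chi^2_K$. The bound (7) becomes $(K-2)/(K+\sigma^2)$, against the oracle gain $K/(K+\sigma^2)$. Three studies thus recover at least a third of the oracle gain, and ten recover at least 80 percent. The factor $1-2/K$ is the familiar one of Efron and Morris (1973).

**Small leverage.** Let the incompletely reported studies form a fixed number of groups, each of size proportional to $K$. Within a group, let the compatible functionals and the working covariance be the same and not depend on $K$. Suppose that the group-level versions of $W$ and $C$ are fixed and have full row rank. Then $MD$ is a linear function of the group averages of the $D_k$, with bounded coefficients. Hence $\|M_k\|=O(1/K)$, $\operatorname{tr}\Lambda=O(1/K)$ and $\delta^2=O(1/K)$.

## 5. Discussion

A guaranteed improvement in the covariance order does not require external covariance matrices. Independence between studies can take their place, and Condition T states how many studies are needed. The limit in Assumption 2 may also include independent centered normal population effects of order $n^{-1/2}$ for studies in $\mathcal P$, since these only enlarge $\Sigma_k$.

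The results have three limitations. First, like the oracle theorem they extend, they hold for fixed $\gamma^*$ and do not cover deterministic biases of order $n^{-1/2}$. Second, the limits in Theorem 1 are generally not normal, so the covariance comparisons do not by themselves justify shorter Wald intervals. Third, Theorem 3 uses unrestricted covariance matrices, and known structure can lower the requirement. For example, means over disjoint strata of one study are asymptotically independent and may be treated as separate blocks.

## Appendix: Proofs

We use Gaussian integration by parts (Stein 1981). If $(A,D)$ is centered Gaussian, $D$ is nondegenerate and $c=\operatorname{Cov}(D,A)$, then $\mathbb E\{A\varphi(D)\}=\mathbb E\,\partial_c\varphi(D)$ for weakly differentiable $\varphi$ with integrable gradient. Here $\partial_c$ is the derivative along $c$.

### A.1. Proof of Theorem 1

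A mean value expansion and the uniform law of large numbers give the second row of (1). They also give consistency of the sample versions of $G_\beta$, $G_\eta$ and $\Omega$. Since $\hat\theta-\tilde\theta^E=\gamma^*+O_p(n^{-1/2})$, the selection is consistent. The central limit theorem and Slutsky's lemma then give
$$\big(\sqrt n(\hat\tau_{\mathcal F}-\tau_0),\hat D\big)\xrightarrow{d}(U,D).$$

Each $W_{kk}$ is nonsingular. Indeed, suppose that $u^T\xi_k^0=b^TD^0_{\mathcal F}$ almost surely. Then $b=0$, because $\epsilon_{\mathcal F}$ is nondegenerate and independent of $\xi^0$. Assumption 1(iii) then gives $u=0$.

The function $\phi_2$ is jointly continuous in its argument and its defining matrices. So is $\phi_1$: write $\zeta$ as $(\Delta-W)^{1/2}$ times a standard normal vector and use dominated convergence, noting that $\psi$ is jointly continuous with at most linear growth. The continuous mapping theorem gives the stated limits. They are centered because $\phi_1$ and $\phi_2$ are odd.

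For the last assertion, the inverse of the covariance matrix in Theorem 4 of Zhai and Han (2024) is the matrix of the quadratic form
$$\beta^TS_0\beta+(G_\beta\beta+G_\eta\eta)^T\Omega^{-1}(G_\beta\beta+G_\eta\eta)+\sum_k(\theta_k-\gamma_k)^T\Sigma_k^{-1}(\theta_k-\gamma_k),$$
with the compatible components of $\gamma$ fixed at zero. Marginalizing over the other components of $\gamma$ replaces the last sum by $\sum_k\theta_{k0}^T\Sigma_{k0}^{-1}\theta_{k0}$, where $\theta_{k0}$ is the compatible part.

The first two terms are the precision form of the Gaussian limit of (1). Adding the reduced sum gives the precision form of that limit conditional on $D^0$. The $\beta$ block of the covariance is therefore $\operatorname{Var}(U^0|D^0)=V_{\mathcal F}$. In this case $\phi_1=0$. ∎

### A.2. Proof of Theorem 2

Take $\zeta$ independent of $(U,D)$ and put $z=D+\zeta$. The blocks $z_k\sim N(0,\Delta_k+\Sigma_{k0})$ are independent, and $\operatorname{Cov}(U,z_k)=C_k$. By conditional Jensen's inequality, $V_1\preceq\operatorname{Var}\{U-\psi(z)\}$.

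For a centered random vector $B$, call $\mathbb E(UB^T+BU^T-BB^T)$ its gain. The two terms of $\psi(z)$ are independent and centered, so their gains add.

*Studies in $\mathcal S$.* A correlation matrix has norm at most its dimension, so $\Sigma_{k0}\preceq d_{k0}\operatorname{dg}(\Sigma_{k0})$. Thus $\operatorname{Var}(z_k)\preceq H_k^{-1}$, and the first term has gain at least $\sum_{\mathcal S}(2Q_k-Q_k)=\sum_{\mathcal S}Q_k$. This proves (7) when $a=0$.

*Studies in $\mathcal P$.* Let $a>0$, so that $m\ge3$. Rotate each vector $H_k^{1/2}z_k$ to have independent coordinates, and list all these coordinates as $w_i$. Their variances $\sigma_i^2$ exceed one. Write $i\in k$ when $w_i$ comes from study $k$, and put $b_i=\operatorname{Cov}(U,w_i)$. Then
$$R=\sum_iw_i^2,\qquad\sum_{k\in\mathcal P}C_kH_kz_k=\sum_ib_iw_i,\qquad\sum_{i\in k}b_ib_i^T=Q_k,\qquad\mathbb E(U|w)=\sum_i\frac{b_iw_i}{\sigma_i^2}.$$
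Comparison with a $\chi^2_m$ variable gives $\mu:=\mathbb E(1/R)<1/(m-2)$. Hence $\vartheta=a\mu\in(0,1)$.

Let $\omega=\min(1,a/R)$. It is unchanged when any one $w_i$ changes sign, so all cross terms vanish. The gain of the second term is
$$\sum_ib_ib_i^T\,\mathbb E\{w_i^2(2\omega/\sigma_i^2-\omega^2)\}.$$
The function $x\mapsto2x/\sigma_i^2-x^2$ decreases on $[1,\infty)$. Replacing $\omega$ by $a/R$ therefore gives a lower bound.

Put $p_i=\mathbb E(w_i^2/R^2)/\mu$, so that $\sum_ip_i=1$. Integration by parts gives
$$0<\mathbb E\{w_i^2/(\sigma_i^2R)\}=\mu(1-2p_i).$$
It follows that $p_i<1/2$, and that the gain is at least
$$\mu\sum_ib_ib_i^T\{2a-(4a+a^2)p_i\}.\tag{8}$$

*Combining the two terms.* Fix $v$. Let $x$ be the sum of the two largest values of $v^TQ_kv$, $k\in\mathcal P$. Let $y=y(v)$ and $u=\sum_{\mathcal S}v^TQ_kv$. The weights $2\max_{i\in k}p_i$ lie in $[0,1]$ and sum over $k$ to at most two. Consequently $\sum_i2p_i(v^Tb_i)^2\le x$. Also, (4) gives $ax\le2(u+y)$. By (8), the total gain in direction $v$ is at least
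$$u+\mu\{2a(x+y)-(2a+a^2/2)x\}=u+\vartheta(2y-ax/2)\ge(1-\vartheta)u+\vartheta y.$$
This proves (7).

Now assume Condition T. If $m\le2$, then $\sum_{\mathcal S}Q_k\succ0$. If $m\ge3$, then every $Q-Q_j-Q_k$ in (4) is positive definite, so $a>0$ and $u+y>0$ for $v\ne0$. In both cases the bound (7) is positive. ∎

### A.3. A lower bound for arbitrary estimators

**Lemma 1.** *In the submodel of Section 2.3, let $\bar{\mathcal R}$ be measurable with $\mathcal R_v(T,\Sigma)\le\bar{\mathcal R}(\Sigma)$ for all $\Sigma$. For every finite measure $\Pi$,*
$$\int\bar{\mathcal R}\,d\Pi\ \ge\ \inf_\varphi\int\mathbb E_\Sigma\{v^TU-\varphi(D)\}^2\,d\Pi(\Sigma).$$

*Proof.* We may assume that $\Pi$ is a probability measure and that $\mathcal R_v(T,\Sigma')<\infty$ for some $\Sigma'$.

The internal submodel is differentiable in quadratic mean. Its score $\ell$ stacks $S_0^{-1/2}s$ and $\bar g$, and has identity covariance. By (1), $v^TL\hat\beta_{MLE}$ and the compatible part of $\hat\theta$ have influence functions of the form $b_0^T\ell$ and $A\ell$. Write $t'=(t_1,t_2)$. Then $\sqrt n\,v^T(\tau_{n,t}-\tau_0)=b_0^Tt'$, which we write as $b^Tt$.

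By Assumption 1(ii), the map
$$(\beta,u,\eta)\mapsto\mathbb E[\{1+\tanh(u^T\bar g)\}\,g(X,Z;\beta,\eta)]$$
is continuously differentiable. Its derivative at $(\beta_0,0,\eta^{I*})$ is $(G_\beta,\mathbb E g\bar g^T,G_\eta)$. Since $g=(\mathbb Eg\bar g^T)\bar g$ at the true parameters, the implicit function theorem shows that the compatible part of $\sqrt n(\theta^I_{n,t}-\theta^{I*})$ tends to $At'$.

Under $(0,\Sigma')$, the sequence $\sqrt n(T_n-v^T\tau_0)$ is tight. Along a subsequence it converges jointly with $n^{-1/2}\sum_i\ell_i$ and $\sqrt n(\tilde\theta^E-\theta^{E*})$ to some $(T_\infty,B,B')$. By local asymptotic normality, the likelihood ratios converge jointly to those of the following experiment. One observes $B\sim N(t',I)$ and an independent normal vector $B'$ with covariance $\operatorname{diag}(\Sigma_k)$. The compatible part $B'_0$ has mean $At'$, and the remaining part $B'_1$ has mean $t_3$.

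Le Cam's third lemma (van der Vaart 1998, Theorem 6.6) gives convergence along the same subsequence under every $(t,\Sigma)$, to the law reweighted by the limiting likelihood ratio. That ratio depends only on $(B,B')$, so the conditional law of $T_\infty$ given $(B,B')$ is unchanged. By Jensen's inequality, its conditional mean $\bar T$ estimates $b^Tt$ with squared error risk at most $\bar{\mathcal R}(\Sigma)$, for every $(t,\Sigma)$.

The observation is equivalent to $\hat t=(B,B'_1)$ and $D^0=AB-B'_0$. Put $e=\hat t-t$. The law of $(e,D^0)$ does not depend on $t$, and $(b^Te,D^0)$ is distributed as $(v^TU^0,D^0)$.

We now use the averaging argument of Girshick and Savage (1951). Draw $\Sigma$ from $\Pi$ and average the risk over $t\in[-l,l]^{\dim t}$. Change variables to $\hat t=t+e$, and keep only the region $\|e\|_\infty\le l_0$, $\|\hat t\|_\infty\le l-l_0$. This gives
$$\int\bar{\mathcal R}\,d\Pi\ge(1-l_0/l)^{\dim t}\inf_\varphi\mathbb E_\Pi\big[\{b^Te-\varphi(D^0)\}^2\,1(\|e\|_\infty\le l_0)\big].$$
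Let $l\to\infty$ and then $l_0\to\infty$. The minimizing truncated conditional means converge almost surely to $\mathbb E_\Pi(b^Te|D^0)$. Fatou's lemma gives the lower bound $\mathbb E_\Pi\operatorname{Var}_\Pi(v^TU^0|D^0)$.

Finally, $D^0$ is equivalent to $(D^0_{\mathcal F},D)$. The vector $D^0_{\mathcal F}$ is independent of $(U,D,\Sigma)$ and determines $U^0-U$. The bound therefore equals $\mathbb E_\Pi\operatorname{Var}_\Pi(v^TU|D)$, which is the stated infimum. ∎

### A.4. Proofs of Theorem 3 and Corollary 1

We use the method of Blyth (1951), with a prior on covariance matrices that imitates a diffuse prior on a plane. The role of dimension two is the same as in Brown (1971).

Let $c=C^Tv$. If $c=0$, then $v^TU$ is independent of $D$, and Lemma 1 with a point mass proves the claim. Otherwise write $c=c^{(1)}+c^{(2)}$, where each summand is zero or is supported on one block in $\mathcal P$.

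Fix any $\Sigma^{(0)}$, and let $\varrho=v^TV_{\mathcal F}v-\mathcal R_v(T,\Sigma^{(0)})\ge0$. For $u>0$, form $\Sigma^{(u)}$ by adding $uc_kc_k^T$ to the compatible block of each linked study. Let $p_u$ be the density of $D$ under $\Sigma^{(u)}$. It is the density of $D'+y_1c^{(1)}+y_2c^{(2)}$, where $D'\sim p_0$ and $y\sim N(0,uI_2)$ are independent. For every $u\ge0$,
$$\mathbb E_u(v^TU|D)=-\partial_c\log p_u(D).$$

For $0<\kappa\le1$, put $\kappa'=\kappa^{1/\kappa}$ and
$$F_\kappa(y)=(1+\|y\|^2)^{-\kappa}e^{-\kappa'\|y\|^2},\qquad y\in\mathbb R^2.$$
The function $(1+x)^{-\kappa}$ is the Laplace transform of a gamma law. Hence $F_\kappa$ is a mixture of $N(0,uI_2)$ densities over a finite measure $\nu_\kappa$. Define
$$\bar p_\kappa(d)=\int p_u(d)\,d\nu_\kappa(u)=\int p_0(d-y_1c^{(1)}-y_2c^{(2)})F_\kappa(y)\,dy.$$
Since $F_\kappa\ge F_1$, we have $\bar p_\kappa\ge\bar p_1>0$.

Integration by parts shows that $\partial_c\bar p_\kappa$ is the same integral with $F_\kappa$ replaced by $\partial_1F_\kappa+\partial_2F_\kappa$. The Cauchy–Schwarz inequality and the substitution $x=\|y\|^2$ give
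$$\int\frac{(\partial_c\bar p_\kappa)^2}{\bar p_\kappa}\le2\int\frac{\|\nabla F_\kappa\|^2}{F_\kappa}\le16\pi\int_0^\infty\big\{\kappa^2(1+x)^{-1-\kappa}+\kappa'^2x^{1-\kappa}e^{-\kappa'x}\big\}\,dx\le32\pi\kappa.$$
The last step uses $(\kappa')^\kappa=\kappa$ and $\int_0^\infty x^{1-\kappa}e^{-x}dx\le1$.

For $h>0$, apply Lemma 1 with a unit mass at $u=0$ plus $h\nu_\kappa$. Take $\bar{\mathcal R}=v^TV_{\mathcal F}v-\varrho$ at $\Sigma^{(0)}$ and $\bar{\mathcal R}=v^TV_{\mathcal F}v$ elsewhere. With $p=p_0+h\bar p_\kappa$, we obtain
$$\varrho\le\sup_\varphi\int(-2\varphi\,\partial_cp-\varphi^2p)=\int\frac{(\partial_cp)^2}{p}\le2\int\frac{(\partial_cp_0)^2}{p_0+h\bar p_1}+64\pi h\kappa.$$
Let $\kappa\to0$ and then $h\to\infty$. Dominated convergence gives $\varrho=0$, which proves Theorem 3.

Theorem 3 gives the "only if" part of Corollary 1. For the "if" part, contiguity preserves consistency of the selected set and of the estimated matrices under every $t$. By Le Cam's third lemma and the parameter expansions in Section A.3, $(\sqrt n(\hat\tau_{\mathcal F}-\tau_{n,t}),\hat D)$ has limit $(U,D)$ for every $t$. Hence $\mathcal R_v(v^T\hat\tau_1,\Sigma)=v^TV_1v$, and Theorem 2 applies. ∎

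### A.5. Proof of Theorem 4

For (i) and (ii), replace $L$ by $Q_\Psi^{-1/2}L$. Then $Q_\Psi=I$, $C=M\Gamma$ and $M\Gamma M^T=I$. Put
$$x_k=M_kD_k,\qquad x_+=\sum_kx_k,\qquad\rho^2=\max[1,\tfrac23\lambda_{\max}\{J(D)\}],$$
so that $\phi_2(D)=x_+/\rho^2$. Fix a unit vector $v$ and let $c=C^Tv$.

**Part (i).** *Step 1: the derivative of the damping factor.* When $D$ moves along $c$, the stacked vector $x=(x_k)$ moves along $\Lambda(\mathbf 1\otimes v)$. The squared norm of this direction is at most
$$\|\Lambda\|\,(\mathbf 1\otimes v)^T\Lambda(\mathbf 1\otimes v)=\|\Lambda\|.$$
Next, $\rho$ is the maximum over unit vectors $b$ of $[\max\{1,\frac23(u_b^2-o_b)\}]^{1/2}$, where
$$u_b=\Big\{\sum_k(b^Tx_k)^2\Big\}^{1/2},\qquad o_b=\sum_kb^TM_kW_{kk}M_k^Tb-b^TMWM^Tb\le\operatorname{tr}\Lambda.$$
Where this function of $u_b$ has a value $F>1$, its squared derivative is $\frac23(1+\frac23o_b/F^2)\le1+\operatorname{tr}\Lambda$. Since $u_b$ is 1-Lipschitz in $x$, we conclude that $|\partial_c\rho|\le\delta$ almost everywhere. Also $\partial_c(v^Tx_+)=1$. Integration by parts now gives
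$$v^T(V_{\mathcal F}-V_2)v\ge\mathbb E\{2\rho^{-2}-4\delta|v^Tx_+|\rho^{-3}-(v^Tx_+)^2\rho^{-4}\}.\tag{9}$$

*Step 2: conditioning on the external errors up to sign.* Write $x_k=y_k+e_k$, with $y_k=M_k\xi_k$ and $e_k=M_k\epsilon_k$. Let $\mathbb E'$ denote expectation given all the matrices $e_ke_k^T$. Under this conditioning, the $e_k$ are fixed vectors multiplied by independent symmetric signs. Put
$$J_0=MWM^T+\sum_ke_ke_k^T,\qquad\rho_0^2=\max\{1,\tfrac23\lambda_{\max}(J_0)\},\qquad A=|v^Tx_+|/\rho_0.$$
Then $\mathbb E'(x_+x_+^T)=J_0$. A sum of a centered normal variable and independent symmetric signs with fixed weights has kurtosis at most three. Hence
$$\mathbb E'A^2\le1.5,\qquad(\mathbb E'A^4)^{1/2}\le1.5\sqrt3<2.6.$$

*Step 3: comparing $\rho$ with $\rho_0$.* Let $B=|\rho-\rho_0|$. Then $B\le\|J(D)-J_0\|_F/\rho_0$, where $\|\cdot\|_F$ is the Frobenius norm and
$$J(D)-J_0=\sum_k(y_ky_k^T-\mathbb Ey_ky_k^T)+\sum_k(y_ke_k^T+e_ky_k^T).$$
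Given the $e_k$, each entry of $\{J(D)-J_0\}/\rho_0$ is a centered polynomial of degree at most two in the Gaussian vector $(y_k)$, whose covariance is at most $\Lambda$. Its quadratic part has variance at most $2\|\Lambda\|\operatorname{tr}\Lambda$. Its linear part has variance at most $6\|\Lambda\|$, because $\sum_ke_ke_k^T\preceq1.5\rho_0^2I$. The two parts are uncorrelated, so the variance of the entry is at most $6\delta^2$.

For Gaussian polynomials of degree at most two, the $L^8$ norm is at most seven times the $L^2$ norm (hypercontractivity; Janson 1997, Chapter 5). Minkowski's inequality over the $r^2$ entries gives
$$(\mathbb E'B^8)^{1/8}\le7\sqrt6\,r\delta\le0.018.$$

*Step 4: conclusion.* Since $\rho,\rho_0\ge1$, we have $(1+B)^{-1}\le\rho_0/\rho\le1+B$. The conditional expectation of the integrand in (9), multiplied by $\rho_0^2$, is therefore at least
$$\begin{aligned}&\mathbb E'\{2(1+B)^{-2}-4\delta A(1+B)^3-A^2(1+B)^4\}\\&\quad\ge2-4(0.018)-0.004\sqrt{1.5}\,(1.018)^3-1.5-2.6\{(1.018)^4-1\}>\tfrac15.\end{aligned}$$
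Finally, $\mathbb E\rho_0^{-2}\ge1/(1+\operatorname{tr}\mathbb EJ_0)$ by Jensen's inequality, and $\mathbb EJ_0=M(W+\Sigma_0)M^T$. This proves (i).

**Part (ii).** When $\Sigma_0=\Psi$, we have $\mathbb E(U|D)=x_+\sim N(0,I)$. The excess over the oracle variance in direction $v$ is
$$\mathbb E\{(1-\rho^{-2})^2(v^Tx_+)^2\}\le\sqrt3\,P(\rho>1)^{1/2}.\tag{10}$$

For a unit vector $b$, the variable $b^T\{J(D)-I\}b$ has the form $\sum_i\lambda_i(\chi^2_{1,i}-1)$ with independent terms. Here $0\le\lambda_i\le\delta^2$ and $\sum_i\lambda_i^2\le\delta^2$. By Lemma 1 of Laurent and Massart (2000), its absolute value exceeds $2\delta\sqrt u+2\delta^2u$ with probability at most $2e^{-u}$. For $u=1/(100\delta^2)$ this threshold is $0.22$.

The unit sphere has a $1/4$-net with at most $9^r$ points. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on that net (Vershynin 2010, Lemmas 5.2 and 5.4). Since $\rho>1$ implies $\|J(D)-I\|>1/2$,
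$$P(\rho>1)\le2\cdot9^re^{-1/(100\delta^2)}.$$
Substitution in (10) proves (ii).

**Part (iii).** Here $D_k=U+\epsilon_k$ with $U\sim N(0,1)$, and $\Gamma=\mathbf 1\mathbf 1^T+KI$. Direct calculation gives $Q_\Psi=1/2$ and $\Lambda=\Gamma/(2K^2)$. Thus $\|\Lambda\|=1/K$ and $\operatorname{tr}\Lambda\le1$, which gives the bounds on $\delta^2$.

Let $p_0$ and $p_1$ be the densities of $D$ under $\Psi$ and $7\Psi$, and let $\bar D$ be the average of the $D_k$. The conditional means of $U$ given $D$ are $\bar D/2$ and $\bar D/8$, and the conditional variances are $1/2$ and $7/8$. Apply Lemma 1 with masses $1$ and $w=e^{-18K}$, and minimize pointwise over $\varphi$:
$$\mathcal R_1(T,\Psi)+w\ge\frac12+\frac{7w}8+\int\frac{wp_0p_1}{p_0+wp_1}\Big(\frac{3\bar D}8\Big)^2.\tag{11}$$

Let $\Gamma_1=\mathbf 1\mathbf 1^T+7KI$. Under $p_1$, the variable $\chi=D^T\Gamma_1^{-1}D$ is $\chi^2_K$, and $\chi'=\bar D^2/8$ is one of its $K$ independent summands. Since $\Gamma\preceq\Gamma_1\preceq7\Gamma$, we have $\log(p_1/p_0)\le3\chi$. Hence $wp_1\le p_0$ on the event $\chi\le6K$. Moreover, under $p_1$,
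$$\mathbb E\{\chi'\,1(\chi>6K)\}\le\frac{\mathbb E(\chi'\chi)}{6K}=\frac{K+2}{6K}\le\frac12.$$
The integral in (11) is therefore at least $\frac w2\cdot\frac98\cdot\frac12=9w/32$. It follows that $\mathcal R_1(T,\Psi)\ge1/2+5w/32$. Since $K\le2/\delta^2$, this proves (iii). ∎
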